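# WHICH MODEL SURVIVES VALIDATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Kasa (2006) argue that an agent who learns with a small constant gain, and replaces her model when a rival fits sufficiently better, almost always uses the model with the largest rate function. We compute long run model frequencies under this rule for linear regressions with Gaussian shocks, continuous bounded feedback, fixed complexity penalties and no lagged variables. We exclude finitely many test thresholds, but assume neither stability nor irreducibility. A minimum cost tree formula gives the exponential order of each frequency up to an explicit error. The error is zero when the mean dynamics have finitely many limit sets. The costs include a term for single outliers, which the usual action functional omits. The largest rate function criterion holds under an additional condition and is false in general: two economies with globally stable equilibria and identical rate functions can select different models.

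JEL Classification Numbers: C120, D830, E590

## 1. Introduction

An agent who doubts her model needs a rule for giving it up. Cho and Kasa (2006), henceforth CK, proposed the following one, which they called *validation*.

1. All models in a finite menu are fitted to one stream of data by constant gain least squares.
2. The model in use determines policy, and hence the law of the next observation.
3. That model is retained while its penalized fit is within a threshold $\rho$ of the best.
4. Otherwise the best fitting model replaces it.

Their main result, Proposition 3.2, assumes that each model has a globally stable self-confirming equilibrium and is used with positive frequency. It states that, as the gain $\eta$ vanishes, the agent almost always uses the model with the largest rate function. This is the model whose equilibrium is hardest to escape.

The argument compares the lengths of spells at equilibria, and so presumes that a newly adopted model reaches its equilibrium. But the new model inherits data generated under its predecessor, and it may be rejected on the way. Reaching an equilibrium can then be a rarer event than leaving it.

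We solve the selection problem with this effect included. We work with Gaussian data, continuous bounded feedback, fixed penalties and all but finitely many thresholds. Unlike CK, we do not allow lagged variables. Within this class, our main result (Proposition 3.7) improves on theirs in three ways.

First, it drops both of their hypotheses. A model may have several equilibria or none, the mean dynamics may cycle among models, and some models may be abandoned forever.

Second, it gives a rate for every model. The frequency of model $k$ is $\exp\{-(\widehat W_k+o(1))/\eta\}$ whenever the mean dynamics have finitely many limit sets, where $\widehat W_k$ comes from a minimum cost tree problem. For arbitrary mean dynamics, the exponent is determined up to an explicit error.

Third, it treats Gaussian shocks without truncation. Least squares uses squared observations, so a single outlier can move the estimates by a fixed amount at a cost of the same order as a gradual escape.

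Corollary 3.8 recovers the conclusion of CK under an additional condition. Proposition 4.1 shows that some such condition is necessary. It gives two economies with the same rate functions, both satisfying CK's two hypotheses, in which different models dominate.

The closest earlier work is the published version of CK, Cho and Kasa (2015). It obtains the largest rate function criterion for a different procedure, in which the incumbent faces a score test and its replacement is drawn at random. Our example does not contradict that result. Ba (2021) and Jin (2026) study threshold switching based on Bayes factors, without discounting of old data. Escapes from a single model are analyzed by Dupuis and Kushner (1989), Cho, Williams, and Sargent (2002), and Williams (2019).

Several of our tools are borrowed. Tree formulas are due to Freidlin and Wentzell (2012). Young (1993) applied them to games, and Azizian et al. (2024) to stochastic gradient descent. That exit costs alone need not settle long run selection is familiar from Ellison (2000). Identifying large deviation limits by balancing flows across cuts is the method of Puhalskii (2020). His theorem requires continuous limit paths, whereas ours jump in both the model and the estimates. Jumps with linear cost appear in Lynch and Sethuraman (1987). Our upper bound uses smoothed subsolutions, as in Dupuis and Wang (2007), and an inward shift of the kind used by Soner (1986).

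Section 2 sets up the dynamics and the formula, Section 3 proves the main result, Section 4 gives two examples, and Section 5 concludes.

## 2. Learning and Validation Dynamics

### 2.1. Model Class

Each period the agent observes $z=(y,w_1,\dots,w_{n-1})\in\mathbb R^n$. Write $\bar z=(1,z)$. Let $\mathcal X$ be the set of positive definite $(n+1)\times(n+1)$ matrices with upper left entry 1. It is open and convex in an affine space parallel to $\mathbb S$, the symmetric matrices with upper left entry 0. Gradients are taken in $\mathbb S$, with the trace inner product.

Each $x\in\mathcal X$ equals $\mathsf E\bar z\bar z'$ for exactly one Gaussian law $G_x$, whose covariance we denote by $\operatorname{cov}(x)$. The relative entropy of $G_q$ with respect to $G_x$ is
$$\mathsf H(q\|x)=\tfrac12\{\operatorname{tr}(x^{-1}q)-\log\det(x^{-1}q)-n-1\}.$$

Model $k\in\{1,\dots,K\}$ regresses $y$ on a constant and $(w_l)_{l\in S_k}$, where the sets $S_k$ are distinct. Its residual variance is
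$$\sigma_k^2(x)=\min_a a'\operatorname{cov}(x)a .$$
The minimum is over vectors whose $y$ coordinate is 1 and which vanish on the omitted regressors. The minimizer $a_k(x)$ is unique and rational in $x$. Given penalties $c_k$, put
$$L_k=\log\sigma_k^2+c_k,\qquad F_k=L_k-\min_jL_j .$$
Thus $L_k$ is the information criterion of CK, with a penalty that does not depend on the gain.

### 2.2. Estimation and Validation

Fix $\rho>0$ and $\eta\in(0,1/2]$. The agent updates a moment matrix by
$$x_{t+1}=x_t+\eta(\bar z_{t+1}\bar z_{t+1}'-x_t). \tag{2.1}$$
The regression coefficients computed from $x_t$ are the constant gain least squares estimates. If $k_t$ is the model in use, then $k_{t+1}=k_t$ when $F_{k_t}(x_{t+1})<\rho$. Otherwise $k_{t+1}$ is the smallest index minimizing $L_j(x_{t+1})$.

**Assumption 2.1.** (i) If $S_j\subsetneq S_k$, then $c_j<c_k$. (ii) Given the past, $z_{t+1}$ has law $G_{T_{k_t}(x_t)}$, where each $T_k$ maps $\mathcal X$ continuously into a compact convex set $\mathcal C\subset\mathcal X$.

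The maps $T_k$ describe the feedback from beliefs to data. Part (ii) covers CK's static Phillips curve, and their cobweb model with serially independent regressors, when the coefficients used for policy are truncated to a compact set. Write $\Sigma_k(x)=\operatorname{cov}(T_k(x))$.

The state $\xi_t=(k_t,x_t)$ is a Markov chain on
$$E=\bigcup_kE_k,\qquad E_k=\{k\}\times\{F_k\le\rho\}.$$
Each $E_k$ is open and closed in $E$. We also write $D_k=\{F_k<\rho\}$.

### 2.3. Costs and Mean Dynamics

For $h\in\mathbb R^n$, let $[h]=(0,h)(0,h)'\in\mathbb S$.

**Definition 2.2.** An *arc* in model $k$ is a $C^1$ path $\phi:[0,\tau]\to\{F_k\le\rho\}$ with $\phi+\dot\phi\in\mathcal X$. Its cost is
$$\int_0^\tau\mathsf H(\phi+\dot\phi\,\|\,T_k(\phi))\,dt .$$
A *jump* leads from $(k,x)\in E$ to $(j,x+[h])\in E$, where either $j=k$, or $F_k(x+[h])\ge\rho$ and $F_j(x+[h])=0$. Its cost is
$$J_k(x,h)=\tfrac12h'\Sigma_k(x)^{-1}h .$$
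The cost $V(\xi,\zeta)$ is the infimum of total cost over finite sequences of arcs and jumps from $\xi$ to $\zeta$. For sets, $V(A,B)$ is the infimum over $A\times B$.

A jump represents one observation near $h/\sqrt\eta$. A jump with $h=0$ and $j\ne k$ is an ordinary, costless change of model at the threshold.

A *mean path* has infinite duration and consists of such changes and of arcs solving $\dot x=T_k(x)-x$. Let $\Omega$ be the closure of the set of all limit points of mean paths. Define the accessible states by
$$E^*=\{\zeta:V(\xi,\zeta)<\infty\text{ for all }\xi\in E\},\qquad\Omega^*=\Omega\cap E^*.$$
Lemma 3.2 shows that $\Omega^*$ is nonempty and compact.

**Definition 2.3.** Divide $\Omega^*$ into finitely many disjoint nonempty closed *blocks* $A_1,\dots,A_m$, and put $v_{ij}=V(A_i,A_j)$. Let $\mathcal T_i$ be the least total of the $v$'s over spanning trees on $\{1,\dots,m\}$ directed toward $i$. Set
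$$\omega_i=\mathcal T_i-\min_j\mathcal T_j,\qquad \widehat W(\zeta)=\min_i\{\omega_i+V(A_i,\zeta)\},\qquad\widehat W_k=\inf_{E_k}\widehat W .$$
The *error* of the division is $\Delta=\sum_id_i$, where $d_i=\max_{a,b\in A_i}V(a,b)$.

If $\xi^k\in E_k$ is an equilibrium of model $k$, its *rate function* is the least cost of a rejection,
$$\mathsf H_k^*=V(\xi^k,E\setminus E_k).$$
It depends on the feedback only through $T_k$.

## 3. Analysis

Assumption 2.1 is in force throughout, and $C$ denotes constants that may change from line to line. We begin with the geometry of the test. Call a jump landing at $(j,x')$ from model $k$ *strict* in either of two cases:

- $j=k$ and $F_k(x')<\rho$;
- $F_k(x')>\rho$ and $j$ is the only best model at $x'$.

Let $\Pi_k(x)\in\mathbb S$ be the orthogonal projection onto $a_k(x)^\perp$, bordered by a zero first row and column.

**Lemma 3.1.** *The following hold for all $\rho$ outside a finite set that depends only on the $S_k$ and $c_k$.*

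*(a) For each compact $Q\subset\{F_k\le\rho\}$ there is $\gamma>0$ such that $x+sv\in D_k$ whenever $x\in Q$, $0<s\le\gamma$, $v\in\mathbb S$ and $|v-\Pi_k(x)|\le\gamma$.*

*(b) From every state there are strict jumps with no change of model and arbitrarily small $h$.*

*(c) Every jump is a limit of strict jumps, or splits at the same total cost into two jumps that are.*

*Proof.* For all $j$ and $k$, exclude the following thresholds:

- the number $c_k-c_j$;
- the local minimum values of $\max\{F_k(x),F_k(x+[h])\}$ on $\mathcal X\times\mathbb R^n$;
- the local minimum values of $F_k(x)$ on $\{(x,h):F_j(x+[h])=0\}$.

Each local minimum value is the minimum over some member of a countable base, so there are countably many. Since $e^{F_k}$ is semialgebraic, their exponentials form a semialgebraic subset of $\mathbb R$ by the Tarski–Seidenberg theorem. Hence there are finitely many.

Adding a positive semidefinite matrix $B$ to $\operatorname{cov}(x)$ leaves $L_i$ unchanged if $Ba_i=0$, and raises it strictly otherwise. The derivative of $L_i$ in this direction is $a_i'Ba_i/\sigma_i^2$. Distinct vectors $a_i$ are never parallel. Also, $L_k-L_j=\rho$ forces $a_k\neq a_j$, because $\rho\ne c_k-c_j$.

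It follows that every binding constraint $L_k-L_j\le\rho$ has a negative derivative in the direction $\Pi_k(x)$. Compactness gives (a). For (b), take $h$ orthogonal to $a_k$ but to no $a_j\ne a_k$.

For (c), we first show that if $F_j(x)=0$, then $j$ is the only best model at points arbitrarily near $x$. Adding a small multiple of $\Pi_j(x)$ breaks all ties with models having $a_i\ne a_j$. A model $i$ that is still tied has $c_i=c_j$, so $S_j\not\subset S_i$. Its residual is that of model $j$, and is uncorrelated with the regressors of both. Now replace $y$ by $y+\epsilon\sum_{l\in S_j}w_l$. This leaves $\sigma_j^2$ unchanged and strictly raises $\sigma_i^2$.

There are three kinds of jump to consider.

If $j=k$, the second exclusion gives nearby pairs $(x,h)$ with both endpoints in $D_k$.

If $j\ne k$ and $F_k(x+[h])>\rho$, the third exclusion gives nearby pairs with $F_k(x)<\rho$ and $F_j(x+[h])=0$. A further small translation of $x$ makes $j$ the only best model at the landing point.

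If $j\neq k$ and $F_k(x+[h])=\rho$, split the jump into one with no change of model and one with $h=0$. The latter is a limit of jumps with small $h$ orthogonal to $a_j$ but not to $a_k$, and these are of the second kind. ∎

From now on $\rho$ lies outside this finite set. Call $u:E\to\mathbb R$ a *subsolution* if $u(\zeta)\le u(\xi)+V(\xi,\zeta)$ for all $\xi,\zeta$.

**Lemma 3.2.** *(a) The map $V:E\times E\to[0,\infty]$ is continuous, and subsolutions are Lipschitz on compact sets.*

*(b) The set $E^*$ is nonempty, open and closed, and $V=\infty$ on $E^*\times(E\setminus E^*)$.*

*(c) The sets $\Omega$ and $\Omega^*$ are nonempty and compact. The cost between two limit points of one mean path is zero.*

*Proof.* (a) Take nearby $x,x'$ in a compact subset of $\{F_k\le\rho\}$, and put $s=2|x-x'|/\gamma$. By Lemma 3.1(a), the segments joining $x$ and $x'$ to $x+s\Pi_k(x)$ lie in $D_k$, except possibly for $x$ and $x'$ themselves. Traversing them at a small fixed speed gives
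$$V((k,x),(k,x'))\le C|x-x'|. \tag{3.1}$$
The triangle inequality does the rest.

(b) Choose $k^\circ$ with $S_{k^\circ}$ maximal under inclusion, and let
$$O^\circ=\{x:F_j(x)>\rho\text{ for all }j\ne k^\circ\}.$$
Starting from any $x$, replace $y$ by $\sum_{l\in S_{k^\circ}}w_l+\epsilon y$. As $\epsilon\to0$, only model $k^\circ$ has vanishing residual variance. So for small $\epsilon$ this linear change of variables carries $x$ into the open set $O^\circ$.

Fix $x^\circ\in O^\circ$. From any state, move slowly along the segment to $x^\circ$, changing to a best model whenever the threshold is reached. Between consecutive changes some $F_j$ rises from 0 to $\rho$, so there are finitely many. The path has finite cost and ends at $\xi^\circ=(k^\circ,x^\circ)$. Hence $E^*=\{V(\xi^\circ,\cdot)<\infty\}$, and (b) follows from (3.1) and the triangle inequality.

(c) A mean path exists from every state, by Peano's theorem and the same bound on changes of model. Its $x$ coordinate approaches $\mathcal C$. Mean paths cost nothing, so the claims follow from (a) and (b). ∎

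**Lemma 3.3.** *The chain has a unique stationary law $\pi^\eta$. From any initial state, the fraction of time spent in a Borel set converges almost surely to its $\pi^\eta$ probability. If $S_k$ is maximal, then $\pi^\eta(E_k)>0$. For every $M$ there is a compact $Q\subset E$ with $\pi^\eta(E\setminus Q)\le e^{-M/\eta}$ for all $\eta$.*

*Proof.* The function $\Phi(x)=\operatorname{tr}x-\log\det x$ has compact sublevel sets. The rank one determinant formula and the inequality $\log(1+\eta a)\ge\eta\log(1+a)$ give
$$\frac{\Phi(x_1)-\Phi(x)}{\eta}\le|\bar z|^2-\operatorname{tr}x+2(n+1)-\log(1+\bar z'x^{-1}\bar z).$$
As $\Phi(x)\to\infty$, either $\operatorname{tr}x\to\infty$ or the least eigenvalue of $x$ tends to zero. In the second case $\bar z'x^{-1}\bar z\to\infty$ in probability, uniformly over laws from $\mathcal C$. By Cauchy–Schwarz, there are $\theta>0$ and a compact $Q_0$, both independent of $\eta$, such that
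$$\mathsf E_\xi e^{\theta\Phi(x_1)/\eta}\le\tfrac12e^{\theta\Phi(x)/\eta}+e^{C/\eta}\mathbf 1_{Q_0}(\xi). \tag{3.2}$$

Next fix $\eta$ and a compact set of initial states. A long run of observations near 0 brings $x_t$ as close as we wish to $\bar0\bar0'$. Choose $n+1$ further affinely independent observations that carry $\bar0\bar0'$ into $O^\circ$ under (2.1). They exist by the change of variables in Lemma 3.2(b).

The map from these observations to the final moment matrix has a surjective differential. Indeed, the vectors $\bar z$ form a basis, so its range contains $B+B'$ for every $B$ with zero first column. The earlier history only translates this map. Observation densities are uniformly bounded below on bounded sets, and on $O^\circ$ the model in use must be $k^\circ$.

So after a fixed number of steps, the law of the chain dominates a fixed multiple of Lebesgue measure on a ball in $\{k^\circ\}\times O^\circ$, uniformly over the initial set. That is, compact sets are small.

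A chain satisfying (3.2) with $Q_0$ small is positive Harris recurrent, obeys the strong law from every state, and has $\int e^{\theta\Phi/\eta}d\pi^\eta\le2e^{C/\eta}$ (Meyn and Tweedie (2009), Theorems 11.3.4, 17.0.1 and 14.3.7). Markov's inequality gives the last claim. ∎

The next two lemmas show that $V$ measures transition probabilities.

**Lemma 3.4.** *Let $c>V(\xi,\zeta)$ and let $N'$ be a neighborhood of $\zeta$. There are $\tau<\infty$ and a neighborhood $N$ of $\xi$ such that, for all small $\eta$ and all $\xi'\in N$,*
$$\mathsf P_{\xi'}(\xi_t\in N'\text{ for some }t\le\tau/\eta)\ge e^{-c/\eta}.$$

*Proof.* Let $U(\xi,\zeta)$ be the infimum of those $c$ for which the conclusion holds for every $N'$. It is lower semicontinuous in $\zeta$, and satisfies the triangle inequality by the strong Markov property. It suffices to bound $U$ by the cost of each arc and each jump.

A strict jump is realized, up to $O(\sqrt\eta)$, by any observation within distance 1 of $h/\sqrt\eta$. From $x'$ near $x$, this has probability $\exp\{-(J_k(x',h)+O(\sqrt\eta))/\eta\}$.

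For an arc inside $D_k$, change measure so that the $z_{t+1}$ are independent with moment matrices $q_t=(\phi+\dot\phi)(\eta t)$. By (2.1) and Kolmogorov's inequality,
$$\max_t|x_t-\phi(\eta t)|\le|x_0-\phi(0)|+o_P(1).$$
So with probability tending to one there is no rejection. The log likelihood ratio is $\sum_t\mathsf H(q_t\|T_{k_t}(x_t))$ plus a martingale with variance $O(1/\eta)$. Reversing the change of measure bounds $U$ by the cost of the arc.

The proof of (3.1) now applies to $U$ when $x,x'\in D_k$. Lemma 3.1(b) extends the bound to $x$ on the boundary, and lower semicontinuity extends it to $x'$ on the boundary. Hence $U$ is continuous.

Lemma 3.1(c) then covers all jumps. For a general arc, cut it into short pieces and translate each by $s$ times the value of $\Pi_k$ at its initial point. The translated pieces lie in $D_k$ by Lemma 3.1(a). Let $s\to0$. ∎

For the upper bound, define for $p\in\mathbb S$ and $z\sim G_{T_k(x)}$
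$$\Lambda_k(x,p)=\log\mathsf E\,e^{\langle p,\bar z\bar z'-x\rangle}=\sup_{q\in\mathcal X}\{\langle p,q-x\rangle-\mathsf H(q\|T_k(x))\}. \tag{3.3}$$
Let $p_{zz}$ be the lower right $n\times n$ block of $p$. On the open set where $\Sigma_k(x)^{-1}-2p_{zz}$ is positive definite, $\Lambda_k$ is finite and continuous, and the supremum is attained at the tilted Gaussian law. Elsewhere both expressions are infinite. Moreover $\Lambda_k$ is lower semicontinuous, is convex in $p$, and vanishes at $p=0$.

**Lemma 3.5.** *Let $u$ be a bounded subsolution, $Q\subset E$ compact, and $\tau,\epsilon>0$. For all small $\eta$, all $\xi\in Q$ and all $t\le\tau/\eta$,*
$$\mathsf E_\xi\big[e^{u(\xi_t)/\eta};\ \xi_1,\dots,\xi_t\in Q\big]\le e^{(u(\xi)+\epsilon)/\eta}.$$

*Proof.* Write $u_k=u(k,\cdot)$ and $Q_k=\{x:(k,x)\in Q\}$. Put $\delta=\epsilon/(9\tau)$.

*Step 1: gradients.* At points of $D_k$ where $u_k$ is differentiable, short straight arcs and (3.3) give $\Lambda_k(x,\nabla u_k(x))\le0$. For $x$ near $Q_k$, these pairs $(x,\nabla u_k(x))$ lie in a compact subset $Z_k$ of $\{\Lambda_k\le0\}$. Choose $r>0$ so that $\Lambda_k\le\delta$ within distance $r$ of $Z_k$.

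*Step 2: smoothing.* Take $\gamma$ from Lemma 3.1(a) for $Q_k$, and a smooth probability density $\chi$ on $\mathbb S$ supported in $|b|\le\gamma/2$. Set
$$f_k(x)=\int u_k\big(x+s\Pi_k(x)+sb\big)\chi(b)\,db .$$
For $x\in Q_k$ the arguments form a compact subset of $D_k$, so $f_k$ is smooth near $Q_k$. On $Q_k$ we have $f_k-u_k=O(s)$. Also, $\nabla f_k(x)$ is within $O(s)$ of an average of gradients of $u_k$ at points within $O(s)$ of $x$.

We claim that, as $s\to0$, uniformly over $x$ and $x'=x+[h]$ in $Q_k$,
$$f_k(x')-f_k(x)\le J_k(x,h)+o(1)|h|^2. \tag{3.4}$$
For $h$ bounded away from zero, this follows from $f_k-u_k=O(s)$. For small $h$ we have $|\Pi_k(x')-\Pi_k(x)|\le\gamma/2$. With $v=\Pi_k(x)+b$, both $x+sv$ and $x'+sv$ then lie in $D_k$. They are joined by a jump costing $J_k(x,h)+o(1)|h|^2$. Replacing $\Pi_k(x)$ by $\Pi_k(x')$ at the second point changes $u_k$ by $O(s|h|^2)$. Integrating over $b$ proves (3.4).

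*Step 3: a strict inequality for jumps.* Define
$$g(k,x)=g_k(x)=\theta\,(f_k(x)+\lambda L_k(x)).$$
Choose $\theta<1$ near 1, then $\lambda>0$ small, then $s$ small. Steps 1 and 2 and convexity give, on $Q$,
$$|g-u|\le\epsilon/3,\qquad\Lambda_k(x,\nabla g_k(x))\le\delta. \tag{3.5}$$
We can also arrange that, for some $\nu>0$, every jump with both ends in $Q$ satisfies
$$g(j,x+[h])-g(k,x)\le J_k(x,h)-\nu\big(|h|^2+\mathbf 1_{j\ne k}\big). \tag{3.6}$$
To see this, note that $L_j(x+[h])-L_k(x)\le C|h|^2-\rho\mathbf 1_{j\ne k}$. The slack $(1-\theta)J_k$ is at least a fixed multiple of $|h|^2$. It absorbs both $C\lambda|h|^2$ and the error in (3.4). When $j\ne k$, the term $-\lambda\rho$ absorbs the error $f-u=O(s)$.

*Step 4: one period.* We show that, for small $\eta$ and all $\xi=(k,x)\in Q$,
$$\mathsf E_\xi\big[e^{(g(\xi_1)-g(\xi))/\eta};\ \xi_1\in Q\big]\le e^{3\delta}. \tag{3.7}$$
Fix a small $\kappa\in(0,1)$. First consider observations with $\eta|z|^2\le\kappa$ that cause no change of model. Taylor's formula bounds the exponent by
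$$\langle\nabla g_k(x),\bar z\bar z'-x\rangle+C(\kappa+\eta)(1+|z|^2).$$
The last term amounts to a small perturbation of $p$ in (3.3), plus a small constant. By (3.5) and continuity of $\Lambda_k$, these observations contribute at most $e^{2\delta}$ once $\kappa$ and $\eta$ are small.

For the remaining observations, put $h=\sqrt\eta\,z$. The condition $\xi_1\in Q$ bounds $h$, and $x_1=x+[h]+O(\sqrt\eta)$. As $\eta\to0$, any limit of these transitions is a jump with both ends in $Q$, and with $|h|^2\ge\kappa$ or $j\neq k$. By compactness and (3.6),
$$g(\xi_1)-g(\xi)\le J_k(x,h)-\nu\kappa/2$$
for small $\eta$. The density of $z$ is at most $C\exp\{-J_k(x,h)/\eta+C/\sqrt\eta\}$, and $z$ ranges over a set of volume $O(\eta^{-n/2})$. So this contribution tends to zero, which proves (3.7).

Iterating (3.7) and using (3.5) completes the proof. ∎

**Lemma 3.6.** *Let $N$ be an open neighborhood of $\Omega$. Then $\pi^\eta(N)\to1$. Moreover, for every $M$ there is $\tau$ such that the stationary chain satisfies*
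$$\limsup_{\eta\to0}\eta\log\mathsf P(\xi_t\notin N\text{ for all }1\le t\le\tau/\eta)\le-M .$$

*Proof.* Fix a compact $Q$ and $\epsilon\in(0,1)$, and let
$$\mathsf m_t=\eta\sum_{i<t}\big(\bar z_{i+1}\bar z_{i+1}'-T_{k_i}(x_i)\big).$$
We claim that there are $\tau_0,\delta>0$ with the following property for small $\eta$. If $\xi_t\in Q$ and $|\mathsf m_t|\le\delta$ for all $t\le\tau_0/\eta$, then for some $1\le t\le\tau_0/\eta$ fewer than $\epsilon t$ of the states $\xi_0,\dots,\xi_{t-1}$ lie outside $N$.

Otherwise, take counterexamples with $\tau_0\to\infty$ and $\delta,\eta\to0$. On the time scale $\eta t$, their $x$ coordinates are within $\delta$ of uniformly Lipschitz functions. Changes of model are separated by a fixed time, since between them some $F_j$ rises from 0 to at least $\rho$. Along a subsequence, the $x$ coordinates converge locally uniformly, and the times and labels of the changes converge as well.

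The limit is a mean path in $Q$, and it eventually stays in a compact subset of $N$. Hence the counterexamples lie in $N$ from a fixed rescaled time until an arbitrarily late one. This is a contradiction.

The summands of $\mathsf m_t/\eta$ are martingale differences with uniformly bounded exponential moments. The exponential maximal inequality gives $c>0$ such that, from any initial state and for small $\eta$,
$$\mathsf P\Big(\max_{t\le\tau_0/\eta}|\mathsf m_t|>\delta\Big)\le e^{-c/\eta}.$$
So remaining in $Q\setminus N$ for $\tau_0/\eta$ periods has probability at most $e^{-c/\eta}$. Repeating this bound, with $Q$ chosen by Lemma 3.3, proves the second assertion.

Finally, for such a $Q$, some initial time average of $\mathbf 1_N(\xi_t)$ exceeds $1-\epsilon$ with stationary probability tending to one. The maximal ergodic inequality bounds this probability by $\pi^\eta(N)/(1-\epsilon)$. Since $\epsilon$ is arbitrary, $\pi^\eta(N)\to1$. ∎

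We can now state the main result. By Lemma 3.3, $\pi^\eta(E_k)$ is the almost sure long run frequency of model $k$.

**Proposition 3.7.** *Let Assumption 2.1 hold, and let $\rho$ lie outside the finite set of Lemma 3.1. Take any division of $\Omega^*$ into blocks.*

*(a) For all closed $B\subset E$ and open $O\subset E$,*
$$\limsup_{\eta\to0}\eta\log\pi^\eta(B)\le-\inf_B\widehat W+\Delta,\qquad\liminf_{\eta\to0}\eta\log\pi^\eta(O)\ge-\inf_O\widehat W-\Delta .$$
*In particular, all limit points of $-\eta\log\pi^\eta(E_k)$ lie between $\widehat W_k-\Delta$ and $\widehat W_k+\Delta$.*

*(b) Every neighborhood of the union of the blocks with $\omega_i\le\Delta$ has $\pi^\eta$ probability tending to one.*

*(c) If the mean paths have finitely many distinct limit sets, the blocks can be chosen so that $\Delta=0$. Then, for every model $k$,*
$$\lim_{\eta\to0}-\eta\log\pi^\eta(E_k)=\widehat W_k .$$

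*Proof.* By Lemma 3.3 the laws $\pi^\eta$ are exponentially tight. Hence every sequence $\eta\to0$ has a subsequence along which they obey a large deviation principle, with a rate $W$ that has compact sublevel sets and minimum zero (Dembo and Zeitouni (1998), Lemma 4.1.23). We work along such a subsequence, with the stationary chain. For nonempty compact sets, put
$$\Gamma(A,B)=\min_{a\in A,\,b\in B}\{W(a)+V(a,b)\}.$$

*Step 1.* Lemma 3.4 and stationarity give $\pi^\eta(N)e^{-c/\eta}\le(\tau/\eta+1)\pi^\eta(N')$. Shrinking $N'$ yields
$$W(\zeta)\le W(\xi)+V(\xi,\zeta). \tag{3.8}$$

*Step 2.* Let $c<\Gamma(A,B)$. We claim that for all sufficiently small neighborhoods $N_A$ and $N_B$, and every $\tau$,
$$\limsup\eta\log\mathsf P(\xi_0\in N_A,\ \xi_t\in N_B\text{ for some }t\le\tau/\eta)\le-c. \tag{3.9}$$
Choose $\epsilon>0$ with $c'=c+3\epsilon<\Gamma(A,B)$, and let $u=\min\{c',\Gamma(A,\cdot)\}$. This is a bounded subsolution, with $u\le W$ on $A$ and $u=c'$ on $B$.

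Take neighborhoods with $u-W\le\epsilon$ on the closure of $N_A$, and $u\ge c'-\epsilon$ on $N_B$. Varadhan's upper bound gives
$$\limsup\eta\log\int_{N_A}e^{u/\eta}d\pi^\eta\le\epsilon .$$
Lemma 3.5, summed over $t$, now proves (3.9) for trajectories that stay in a compact set $Q$. The others have probability at most $(\tau/\eta+1)\pi^\eta(E\setminus Q)$, which is negligible for large $Q$.

*Step 3.* We have
$$W(\zeta)=\Gamma(\Omega,\zeta). \tag{3.10}$$
One inequality is (3.8). For the other, take $c<\Gamma(\Omega,\zeta)$ and neighborhoods $N$ of $\Omega$ and $N'$ of $\zeta$ as in Step 2. A trajectory that is in $N'$ at time $\lfloor\tau/\eta\rfloor$ has either avoided $N$ or traveled from $N$ to $N'$. For large $\tau$, Lemma 3.6 and (3.9) give $\limsup\eta\log\pi^\eta(N')\le-c$. Thus $W(\zeta)\ge c$. In particular, $\min_\Omega W=0$.

*Step 4.* If $\Omega$ is the disjoint union of nonempty closed sets $A$ and $B$, then
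$$\Gamma(A,B)=\Gamma(B,A). \tag{3.11}$$
Take $c<\Gamma(A,B)$ and disjoint open neighborhoods as in Step 2. Let $\Theta_{AB}$ be the probability that $\xi_0\in N_A$ and that the next visit to $N_A\cup N_B$ is in $N_B$. Define $\Theta_{BA}$ symmetrically. Crossings in the two directions alternate, so stationarity gives $\Theta_{AB}=\Theta_{BA}$.

By (3.9) and Lemma 3.6, $\limsup\eta\log\Theta_{AB}\le-c$. On the other hand, any passage from $N_B$ to $N_A$ within $\tau/\eta$ periods contains a crossing that starts at one of at most $\tau/\eta+1$ dates. Lemma 3.4 therefore gives $\liminf\eta\log\Theta_{BA}\ge-\Gamma(B,A)$. Hence $\Gamma(B,A)\ge c$, and symmetry proves (3.11).

If $\Omega\setminus\Omega^*$ is nonempty, apply (3.11) to this set and $\Omega^*$. By Lemma 3.2(b), $W=\infty$ on $\Omega\setminus\Omega^*$. By (3.8), $W$ is finite on $\Omega^*$. Consequently (3.10) and (3.11) hold with $\Omega^*$ in place of $\Omega$.

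*Step 5.* Consider the finite chain with transition rates $e^{-v_{ij}/\eta}$. Its stationary probabilities are proportional to sums, over trees directed toward each state, of products of these rates (Freidlin and Wentzell (2012), Chapter 6, Lemma 3.1). They therefore equal $e^{-(\omega_i+o(1))/\eta}$. Its flows across any cut balance, so for every nonempty proper set of indices $I$,
$$\min_{i\in I,\,j\notin I}(\omega_i+v_{ij})=\min_{i\notin I,\,j\in I}(\omega_i+v_{ij})=:\mu_I .$$

By (3.8), the interval $[\min_{A_i}W-\omega_i,\ \max_{A_i}W-\omega_i]$ has length at most $d_i$. Suppose the union of these intervals has a gap $(c,c')$. Let $I$ index the intervals to its left, let $A=\bigcup_{i\in I}A_i$, and let $B=\Omega^*\setminus A$. Then
$$\Gamma(A,B)\le c+\mu_I<c'+\mu_I\le\Gamma(B,A),$$
which contradicts (3.11).

So the union is an interval of length at most $\Delta$. It contains zero, because $\min_{\Omega^*}W=\min_i\omega_i=0$. Thus $|W-\omega_i|\le\Delta$ on $A_i$, and (3.10) gives
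$$\widehat W-\Delta\le W\le\widehat W+\Delta .$$
The original sequence was arbitrary, so (a) follows.

For (b), $W$ is positive on the compact remainder of $\Omega$. Some neighborhood of that remainder therefore has vanishing probability, and Lemma 3.6 applies.

For (c), take the limit sets contained in $E^*$ and merge those that intersect. Lemma 3.2(c) gives $d_i=0$ for the resulting blocks. ∎

The criterion of CK is correct when cheapest rejections lead toward the model it selects.

**Corollary 3.8.** *In the setting of Proposition 3.7, suppose that $\Omega=\Omega^*=\{\xi^1,\dots,\xi^K\}$ with $\xi^k\in E_k$, and that $k^*$ uniquely maximizes $\mathsf H^*_k$. Write $i\to j$ if $i\neq j$ and $V(\xi^i,\xi^j)=\mathsf H_i^*$. If a chain of arrows leads from every other model to $k^*$, then $\pi^\eta$ converges weakly to the point mass at $\xi^{k^*}$, and*
$$\lim_{\eta\to0}-\eta\log\pi^\eta(E_j)\ge\mathsf H_{k^*}^*-\mathsf H_j^*\qquad\text{for all }j .$$

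*Proof.* Use singleton blocks. Every tree directed toward $j$ costs at least $\sum_{i\ne j}\mathsf H_i^*$, and the arrows contain a tree attaining this bound for $j=k^*$. So $\omega_j\ge\mathsf H^*_{k^*}-\mathsf H^*_j$. For $i\ne j$ we also have $\omega_i+V(\xi^i,E_j)\ge\mathsf H_{k^*}^*$. Apply Proposition 3.7. ∎

## 4. Examples

### 4.1. Equal Rate Functions, Different Dominant Models

Let $z=(y,w_1,w_2)$. Model $k\in\{1,2\}$ regresses $y$ on a constant and $w_k$, and $c_1=c_2$. Let $\bar x(r)$ be the moment matrix with zero means and covariance
$$\begin{pmatrix}1&r&1/2\\ r&1&0\\ 1/2&0&1\end{pmatrix},$$
and take $\mathcal C=\{\bar x(r):|r|\le3/5\}$. On this line,
$$L_1-L_2=\log\tfrac43(1-r^2),$$
so model 1 fits better exactly when $|r|>1/2$.

For $0<\rho\le\alpha\le1/10$, put $r_1=1/2+\alpha$ and $r_2=1/2-\rho$. We specify the effect of policy directly. In both of our economies $T_1\equiv\bar x(r_1)$. In the *first* economy $T_2\equiv\bar x(r_2)$, and in the *second* $T_2\equiv\bar x(-r_2)$. Each model's own learning dynamics $\dot x=T_k-x$ are globally stable, and each model fits strictly best at its equilibrium $\xi^k=(k,T_k)$. By Lemma 3.3, both models are used with positive frequency at every gain.

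**Proposition 4.1.** *For every $M\geq1$ there are $\alpha$ and $\rho$ such that the two economies have the same rate functions, with $\mathsf H_1^*>M\,\mathsf H_2^*>0$. Nevertheless, as $\eta\to0$, the frequency of model 2 vanishes exponentially in the first economy, and that of model 1 vanishes exponentially in the second.*

*Proof.* Let $r^-<1/2<r^+$ be the positive values of $r$ at which $L_1-L_2$ equals $\rho$ and $-\rho$ respectively. Then $r^\pm=1/2+O(\rho)$. Take $\rho$ small enough that $r^+<r_1$.

*Limit sets.* Every mean path approaches the segment from $T_2$ to $T_1$. A late change to model 1 must therefore occur near $\bar x([r^+,r_1])$. The path then runs straight to $T_1$ through points where $L_1<L_2$, and no further change occurs. Hence $\Omega=\{\xi^1,\xi^2\}$. The two states are joined in both directions at finite cost along the line, so $\Omega^*=\Omega$.

*Upper bounds.* Motion along the line costs at most an absolute constant per unit of $r$. Moving from $r_1$ to $r^-$, changing model, and following the mean path gives $V(\xi^1,\xi^2)\le C\alpha$ in both economies.

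Moving from $\pm r_2$ to $\pm r^+$ gives $\mathsf H_2^*\le C\rho$. In the first economy the mean path then continues to $\xi^1$, so $V(\xi^2,\xi^1)\le C\rho$ there. The rate functions agree across the two economies, since $T_1$ is the same and the symmetry $w_1\mapsto-w_1$ exchanges the two maps $T_2$.

*Lower bounds.* We use a barrier. Let $\psi$ be the maximum of finitely many Lipschitz functions of $x$. Suppose that, at every state $(k,x)$ with $1<\psi(x)<2$, each function attaining the maximum is smooth near $x$ and has derivative at most $-1$ in the direction $T_k-x$. For its gradient $p$ and small $\theta$,
$$\Lambda_k(x,\theta p)\le-\theta+C\theta^2|p|^2\le0 .$$
By (3.3), $\theta\max\{1,\min\{\psi,2\}\}$ rises along any arc by at most the cost of the arc. For small $\theta$ the same is true of jumps, since $J_k$ is at least a fixed multiple of $|h|^2$. So passing from $\psi\le1$ to $\psi\ge2$ costs at least $\theta$, which depends only on $\mathcal C$ and the Lipschitz constants.

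First apply this argument, up to the first rejection of model $k$, with $\psi=|x-T_k|/\gamma_k$. Here $\gamma_k$ is so small that model $k$ fits strictly best within distance $2\gamma_k$ of $T_k$. We obtain $\mathsf H_2^*>0$ and $\mathsf H_1^*\ge\theta_1(\alpha)>0$, where $\theta_1(\alpha)$ does not depend on $\rho$.

Next consider the second economy. Let $r(x)$ be the $(y,w_1)$ entry of $x$, and let $P(x)=x-\bar x(r(x))$. This is an affine map that vanishes on the line. Since $\log(4/3)>1/5$, there is an absolute $\gamma\in(0,1/10)$ such that $L_1-L_2>1/5$ whenever $|P|\le2\gamma$ and $|r|\le\gamma$. Take
$$\psi=\max\{|P|/\gamma,\ 1+r/\gamma\}.$$
Suppose $1<\psi<2$. If the first function attains the maximum, its derivative under either model is $-|P|/\gamma\le-1$. If the second does, then $0<r<\gamma$ and $|P|<2\gamma$. So model 2 is in use, and the derivative is $-(r_2+r)/\gamma\le-1$.

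Since $\psi(T_2)\le1$ and $\psi(T_1)\ge2$, we obtain $V(\xi^2,\xi^1)\ge\theta_0$ for an absolute constant $\theta_0>0$.

*Conclusion.* Choose $\alpha$ with $C\alpha<\theta_0$. Then choose a small $\rho$, outside the finite exceptional set, with $MC\rho<\theta_1(\alpha)$. With singleton blocks,
$$\omega_1-\omega_2=V(\xi^2,\xi^1)-V(\xi^1,\xi^2).$$
This is negative in the first economy and positive in the second. If $i$ is the model with $\omega_i=0$ and $j$ is the other, then $\widehat W_j=\min\{\omega_j,\mathsf H_i^*\}>0$. Proposition 3.7(c) completes the proof. ∎

The mechanism is the one in Lucas (1976). In the second economy, adopting model 1 reverses the sign of the correlation on which it relies. Its fit to the pooled data deteriorates, and it is rejected before its estimates can adjust. With only two models there is no choice of replacement, so randomizing among the rivals cannot help.

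CK also describe the rate function through escapes of the coefficients from a ball of fixed radius. The example applies to that definition too. Multiplying $w_2$ by a small constant leaves $k_t$ and the coefficients of model 1 unchanged, but magnifies the slope of model 2. This sends the escape rate of model 2 to zero, while that of model 1 stays positive by the barrier argument.

### 4.2. Outliers

Jumps cannot be dropped from Definition 2.2. Let $n=1$, with one model, and let $M(x)$ be the second moment of $y$. Suppose that $y$ has mean zero and a variance that is continuous and nonincreasing in $M$. Let the variance be 1 for $M\le1$ and $\epsilon<1$ for $M\ge2$. The unique equilibrium has $M=1$.

A single jump from the equilibrium to $M=3$ costs 1. Proposition 3.7 therefore gives
$$\pi^\eta(M>3)\ge e^{-(1+o(1))/\eta}.$$
On the other hand, for $M\ge2$,
$$\Lambda\big(x,\nabla M/(4\epsilon)\big)=\tfrac12\log2-M/(4\epsilon)\le0 .$$
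By (3.3), every sequence of arcs from $M=2$ to $M=3$ costs at least $1/(4\epsilon)$. An action functional restricted to continuous paths, such as (4.33) in CK, can thus overstate the exponent by an arbitrarily large factor.

## 5. Concluding Remarks

Under validation, a model's long run frequency depends both on the cost of leaving it and on the cost of establishing it from data generated by its rivals. For Gaussian regressions without lags, Proposition 3.7 combines these costs in one formula, without restricting the mean dynamics.

Three questions remain open here. If no division has $\Delta=0$, we obtain bounds and do not claim that the exponents converge. If several blocks tie, their shares depend on terms below the exponential order. Finally, with lagged variables an outlier propagates for several periods while policy reacts to it, so the single jumps of Definition 2.2 would have to be replaced by sequences of jumps.
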